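# Arbitrary functionals of a Gaussian-driven volatility: Optimal rates and efficient estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-dimensional continuous price process is observed at $n$ equidistant times in $[0,1]$. Its volatility is a smooth increasing function of a Gaussian Volterra process, which may be rough and may be imperfectly correlated with the price. The law of the model is known. We determine how well an arbitrary measurable functional of the volatility path can be estimated. For a driftless price and a functional with a moment of order larger than 2, the smallest mean square error has the same order as the mean square change of the functional when the path is run through a stochastic heat equation for a time $1/n$. The rate $\sqrt n$ is attainable in mean square if and only if the functional belongs to a Sobolev space of order one. In that case we find the exact asymptotic risk, a central limit theorem, and a convolution theorem that needs no regularity of the competing estimators. In particular, every functional that is Lipschitz for the $L^2$ norm can be estimated efficiently. Rates in probability are characterized without moment conditions, in the presence of drifts and, after localization, for one-factor diffusion models such as Heston's.

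## 1. Introduction

Suppose that a price process $X_t=\int_0^t\sigma_s\,dW_s$ is recorded at the times $i/n$, $i=0,\dots,n$, and write $c=\sigma^2$. When $c$ is an Itô semimartingale, its value at a given time can be recovered with an error of order $n^{-1/4}$. Jacod and Rosenbaum [13], extending the block method of [19], showed that $\int_0^1g(c_s)\,ds$ can nevertheless be estimated with an error of order $n^{-1/2}$ when $g$ is $C^3$. Their asymptotic variance is
$$2\int_0^1g'(c_s)^2c_s^2\,ds.\tag{1.1}$$
They checked its optimality for constant volatility and for the Markov-type models of Clément, Delattre and Gloter [9], and they left open the construction of a general theory of optimality.

Efficiency bounds for smooth integral functionals have since been obtained in [22] and [15], and another efficient estimator in [16]. Occupation times were studied in [17], and parameters of the volatility dynamics in [11, 8]. Each of these works starts from a target of a prescribed form and develops a method for it. Two questions remain for a general measurable functional $\Phi$ of the volatility path:

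1. At which rate can $\Phi$ be estimated?
2. For which $\Phi$ is this rate $\sqrt n$, and what is then the smallest variance?

We answer both, for a class of models that allows leverage and rough volatility. In this Introduction we take for $Y=\log\sigma$ a Brownian motion, having correlation $\rho\in(-1,1)$ with $W$. Let $U_t(s)$ solve the stochastic heat equation
$$\partial_tU=\partial_s^2U+\sqrt2\,\dot{\mathcal W},\qquad U_t(0)=\partial_sU_t(1)=0,\qquad U_0=Y,$$
where $\dot{\mathcal W}$ is an independent space-time white noise. Calendar time $s$ plays the role of space, and each $U_t$ is again a Brownian path. Let $R_n(\Phi)$ be the smallest mean square error of an estimator of $\Phi(Y)$. Our first result is that
$$R_n(\Phi)\asymp\mathbb E\big(\Phi(U_{1/n})-\Phi(U_0)\big)^2\tag{1.2}$$
for every $\Phi$ with a moment of order larger than 2. The right side involves neither the prices nor the leverage. It accounts for both rates above: during a time $t$, a point value of $U$ moves by $t^{1/4}$ and a smooth average moves by $t^{1/2}$.

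Our second result is that, for the same functionals,
$$\lim_{n\to\infty}nR_n(\Phi)=2\,\mathbb E\int_0^1\Big(\frac{\delta\Phi}{\delta c_s}\Big)^2c_s^2\,ds.\tag{1.3}$$
The derivative is taken in the Sobolev sense, and the limit is infinite when no square-integrable derivative exists. Thus one weak derivative is necessary and sufficient for the parametric rate.

This contrasts with the theory for a deterministic parameter. There, differentiability is essentially necessary for regular estimation [24], but it is not sufficient [23]. Even the $L^1$ norm of a smooth signal in white noise cannot be estimated at the parametric rate in the minimax sense [14]. For a stochastic volatility, (1.3) shows that every $L^2$-Lipschitz functional is estimable at that rate.

The heat equation can be guessed from a toy model in which $Y$ is observed in an independent white noise of size $n^{-1/2}$. The conditional law of $Y$ is then Gaussian, and (1.2) follows from Mehler's formula. This does not transfer to prices. Their noise is multiplicative and correlated with the signal, and an approximation with an additive error $o(1)$ says nothing about risks of order $1/n$.

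Our upper bound rests instead on a Poincaré inequality. We show that, given randomized spot volatility estimators, the law of the driving noise is strongly log-concave up to an arbitrarily small polynomial error, and we apply the Brascamp–Lieb inequality [6]. Log-concave approximations of posterior laws were used for computational purposes by Nickl and Wang [20]. Our lower bound is a Wiener space version of the optimal-bias Cramér–Rao bound of [25, 2]. The exact constant comes from an integration by parts in directions chosen from the data, combined with Stein's characterization of the normal law.

Formula (1.3) resembles the description of Sobolev spaces by Bourgain, Brezis and Mironescu [5]. A link between Dirichlet forms and Fisher information appears in [4], and Bayes risks in finite-dimensional Gaussian noise are related to functional inequalities in [18]. Bernstein–von Mises theorems for smooth functionals are proved in [7].

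Our setting is wider than that of [13] as regards the functional and narrower as regards the model. The price is one-dimensional and continuous, and the estimators may use the law of the model. Our lower bounds therefore also apply to model-free estimators, but our upper bounds are not model-free; see Remark 3.7.

Section 2 describes the model, Section 3 states the results, and Section 4 contains the proofs.

## 2. Setting and assumptions

The filtered space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le1},\mathbb P)$, with $\mathcal F=\mathcal F_1$, is generated by two independent Brownian motions $B$ and $B^\perp$. We fix $\rho\in(-1,1)$ and set $\bar\rho=\sqrt{1-\rho^2}$ and $W=\rho B+\bar\rho B^\perp$. The model is
$$X_t=\int_0^t\sigma_s\,dW_s,\qquad\sigma_t=e^{\psi(Y_t)},\qquad Y_t=m(t)+\int_0^tK(t,s)\,dB_s.\tag{2.1}$$
We write $c_t=\sigma_t^2$ and $\lambda_t=\psi'(Y_t)$.

The norm and scalar product of $L^2=L^2([0,1])$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The norm of $L^2(J)$ is $\|\cdot\|_J$, and that of $L^p(\mathbb P)$ is $\|\cdot\|_p$. The kernel $K$ is Borel, vanishes for $s>t$, and satisfies $K(t,\cdot)\in L^2$. We also write $K$ for the associated integral operator. For $H\in(0,\frac12]$ and an interval $J$, let
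$$[\varphi]_J^2=\int_J\int_J\frac{|\varphi(t)-\varphi(s)|^2}{|t-s|^{2+2H}}\,ds\,dt\quad\text{if }H<\tfrac12,\qquad[\varphi]_J=\|\varphi'\|_J\quad\text{if }H=\tfrac12.$$

**Assumption (A-$H$).**

(i) The function $\psi$ is $C^\infty$, $\inf\psi'>0$, and each derivative of order at least 1 is bounded.

(ii) The function $m$ is $H$-Hölder. For all $h\in L^2$, the function $Kh$ is continuous and $[Kh]_{[0,1]}\le C\|h\|$.

(iii) The operator $K$ is one-to-one on $L^2$ and has dense range.

For example, let $K(t,s)=\nu(t-s)^{H'-1/2}e^{-a(t-s)}$ with $\nu>0$, $a\ge0$ and $H'\in(0,1)$. The conditions on $K$ then hold with $H=H'\wedge\frac12$, by the mapping properties of fractional integration and Abel's inversion formula. This covers Brownian and Ornstein–Uhlenbeck log-volatility, fractional models with $H'>\frac12$, and the rough Bergomi volatility [1]. Drifts and other diffusion models are treated in Section 3.3.

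A *functional* is a random variable $\Phi=\Phi(Y)$, where $\Phi$ is a real Borel function on $C([0,1])$. Since $\psi$ is a bijection, this is the same as a measurable function of the path of $c$. An *estimator* is a variable measurable for $\mathcal G_n=\sigma(X_{i/n}:i\le n)$. For square-integrable $\Phi$, the optimal risk is
$$R_n(\Phi)=\inf_T\mathbb E(T-\Phi)^2=\mathbb E\operatorname{Var}(\Phi\mid\mathcal G_n).$$

We now define the heat equation of the model. The operator $K$ is Hilbert–Schmidt, by (4.1) below. By (iii), there are orthonormal bases $(e_l)$ and $(f_l)$ of $L^2$ and numbers $0<\theta_1\le\theta_2\le\cdots\to\infty$ with $Kf_l=\theta_l^{-1/2}e_l$. The variables $\gamma_l=\int f_l\,dB$ are independent and standard normal, and
$$Y=m+\sum_l\theta_l^{-1/2}\gamma_le_l.$$
In particular, $\sigma(Y)=\sigma(B)$ up to null sets. On an extension of the space, let $\gamma_l(t)$ be independent stationary Ornstein–Uhlenbeck processes with $\gamma_l(0)=\gamma_l$ and correlation function $e^{-\theta_lt}$. Then
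$$U_t=m+\sum_l\theta_l^{-1/2}\gamma_l(t)e_l$$
is the stationary solution of $\partial_tU=-(KK^*)^{-1}(U-m)+\sqrt2\,\dot{\mathcal W}$ with $U_0=Y$; see [10]. When $Y=B$, this is the equation of the Introduction. We set
$$N_n(\Phi)=\mathbb E\big(\Phi(U_{1/n})-\Phi(U_0)\big)^2.$$

Let $\mathsf H_d$ be the orthonormal Hermite polynomials. Expand $\Phi=\sum_\alpha\Phi_\alpha\prod_l\mathsf H_{\alpha_l}(\gamma_l)$ over finitely supported multi-indices, and put $\theta(\alpha)=\sum_l\alpha_l\theta_l$. Mehler's formula gives
$$N_n(\Phi)=2\sum_\alpha\big(1-e^{-\theta(\alpha)/n}\big)\Phi_\alpha^2.\tag{2.2}$$
The Dirichlet form of $U$ and its domain are
$$\mathcal E(\Phi)=\sum_\alpha\theta(\alpha)\Phi_\alpha^2,\qquad\mathbb W=\{\Phi\in L^2(\mathbb P):\mathcal E(\Phi)<\infty\}.$$

The space $\mathbb W$ is a Sobolev space. Let $D_h$ be the Malliavin derivative in the direction $h$, with domain $\mathbb D^{1,2}$ (see [21]). Then $\mathcal E(\Phi)=\sum_l\theta_l\mathbb E(D_{f_l}\Phi)^2$. Hence $\Phi\in\mathbb W$ if and only if $\Phi\in\mathbb D^{1,2}$ and there is $\nabla\Phi\in L^2(\Omega\times[0,1])$ such that
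$$D_h\Phi=\langle\nabla\Phi,Kh\rangle\qquad\text{for all }h\in L^2.\tag{2.3}$$
In that case $\mathcal E(\Phi)=\mathbb E\|\nabla\Phi\|^2$. Thus $\nabla\Phi$ is the weak $L^2$ gradient of $\Phi$ with respect to the path $Y$.

## 3. The results

Assumption (A-$H$) holds throughout, for some $H\in(0,\frac12]$.

### 3.1. The optimal rate

**Theorem 3.1.** *There is a constant $C$, and for all $p>2$ and $q>0$ a constant $C_{p,q}$, such that for every $n\ge1$ and every functional $\Phi\in L^p(\mathbb P)$,*
$$R_n(\Phi)\le CN_n(\Phi)+C_{p,q}n^{-q}\|\Phi\|_p^2,\tag{3.1}$$
$$N_n(\Phi)\le CR_n(\Phi)+C_{p,q}n^{-q}\|\Phi\|_p^2.\tag{3.2}$$
*The constants depend on the model but not on $\Phi$. If $\Phi$ is not almost surely constant, then*
$$\frac1C\le\liminf_n\frac{R_n(\Phi)}{N_n(\Phi)}\le\limsup_n\frac{R_n(\Phi)}{N_n(\Phi)}\le C.$$

The last assertion follows from the first two with $q=2$, because (2.2) gives $N_n(\Phi)\ge(1\wedge\frac{\theta_1}n)\operatorname{Var}(\Phi)$.

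**Remark 3.2.** The quantity $N_n$ depends neither on $\rho$ nor on $\psi$, so these never affect the rate for a given functional of $Y$. The proof of (3.1) uses the data only through realized variances over short blocks. The spot estimators of [13] thus retain enough information for the optimal rate of every functional.

**Remark 3.3.** For an event $A\in\sigma(Y)$, the smallest probability of deciding wrongly whether $A$ has occurred lies between $R_n(1_A)$ and $2R_n(1_A)$. It therefore has the order of $\mathbb P(U_0\in A,\,U_{1/n}\notin A)$.

### 3.2. The parametric rate and efficiency

For $\Phi\in\mathbb W$, set
$$V(\Phi)=\int_0^1\frac{(\nabla_s\Phi)^2}{2\lambda_s^2}\,ds.$$
Since $\nabla_s\Phi=2\lambda_sc_s\,\delta\Phi/\delta c_s$, the expectation of $V(\Phi)$ is the right side of (1.3). For $\Phi=\int_0^1 g(c_s)\,ds$, the variable $V(\Phi)$ equals (1.1).

**Theorem 3.4.** *Let $\Phi\in L^p(\mathbb P)$ be a functional, with $p>2$, and let $T_n=\mathbb E(\Phi\mid\mathcal G_n)$.*

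*(a) If $\Phi\notin\mathbb W$, then $nR_n(\Phi)\to\infty$.*

*(b) If $\Phi\in\mathbb W$, then $nR_n(\Phi)\to\mathbb EV(\Phi)$, and for every real $u$,*
$$\mathbb E\big(e^{iu\sqrt n(T_n-\Phi)}\mid\mathcal G_n\big)\longrightarrow e^{-u^2V(\Phi)/2}\quad\text{in }L^1(\mathbb P).\tag{3.3}$$
*Moreover, $\sqrt n(T_n-\Phi)$ converges stably in law to $\sqrt{V(\Phi)}\,\mathcal Z$, where $\mathcal Z$ is standard normal and independent of $\mathcal F$.*

*(c) Let $\Phi\in\mathbb W$, and let $T_n'$ be any estimators such that $\sqrt n(T'_n-\Phi)$ converges stably in law. The limit can be realized as $\sqrt{V(\Phi)}\,\mathcal Z+Z'$, where $\mathcal Z$ is standard normal and independent of $(\mathcal F,Z')$.*

### 3.3. Rates in probability, drifts and other models

Let $\mathbb P'$ be another law for the pair of continuous processes $(X,c)$. Let $A$ be a Borel set of positive volatility paths, identified with a set of paths of $Y$. We say that $\mathbb P'$ is *equivalent to the model on $A$* if the two laws of $(X,c)$ have the same null sets within $\{c\in A\}$.

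**Theorem 3.5.** *Suppose that $\mathbb P'$ is equivalent to the model on $A$. For any functional $\Phi$ and any numbers $\delta_n>0$, the following are equivalent:*

*(i) There are estimators $T_n$ such that $\delta_n^{-1}(T_n-\Phi)1_A$ is tight under $\mathbb P'$.*

*(ii) The sequence $\delta_n^{-1}\big(\Phi(U_{1/n})-\Phi(U_0)\big)1_A(U_0)$ is tight.*

*If $\Phi\in\mathbb W\cap L^p(\mathbb P)$ for some $p>2$, then the stable convergence in Theorem 3.4(b), and Theorem 3.4(c), also hold under $\mathbb P'$ in restriction to $A$.*

**Remark 3.6.** Consider a model
$$dX_t=b_t\,dt+\sqrt{c_t}\,dW_t,\qquad dc_t=\bar b_t\,dt+\bar\sigma(c_t)\,dB_t.$$
Suppose that $c_0>0$ is deterministic, that $\bar\sigma$ is smooth and positive on $(0,\infty)$, and that the adapted drifts are bounded as long as $c$ stays in a compact subset of $(0,\infty)$. Let $A=\{1/r\le c\le r\text{ on }[0,1]\}$.

Until $c$ leaves a slightly larger interval, $Y_t=\int_{c_0}^{c_t}dx/\bar\sigma(x)$ is a Brownian motion with bounded drift. On this range $c=e^{2\psi(Y)}$, for a function $\psi$ that can be extended so as to satisfy part (i) of (A-$\frac12$). By Girsanov's theorem, Theorem 3.5 applies for every $r$, and the estimators do not depend on the drifts. This covers the Heston model on the paths that avoid zero.

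**Remark 3.7.** For arbitrary functionals, some knowledge of the model is unavoidable. If $Y=\nu B$, then $\nu$ is a function of the path which is constant under each model, so that $N_n=0$. Yet an unknown diffusion parameter of the volatility has minimax rate $n^{1/4}$; see [11]. We do not study adaptation to $(m,K,\psi,\rho)$.

### 3.4. Examples

**Corollary 3.8.** *Suppose that, for a norm $\|\cdot\|_\bullet$ and all continuous $y,y'$,*
$$|\Phi(y)-\Phi(y')|\le Ce^{C(\|y\|_\infty+\|y'\|_\infty)}\|y-y'\|_\bullet.$$

*(a) If $\|\cdot\|_\bullet$ is the $L^2$ norm, then $\Phi\in\mathbb W$, and parts (b) and (c) of Theorem 3.4 apply.*

*(b) If $\|\cdot\|_\bullet$ is the uniform norm, then $R_n(\Phi)=O(n^{-2H/(2H+1)})$. For $Y=B$ and $\Phi=\max_sY_s$, we have $R_n(\Phi)\asymp n^{-1/2}$.*

Part (a) covers every functional that is Lipschitz in the $L^2$ norm of $c$, $\sigma$ or $\log c$, however small $H$ is. Examples are the mean absolute deviation $\int|c_s-\int c|\,ds$, the average of $c$ over the most volatile five percent of the period, and the $L^2$ distance from $c$ to any nonempty set of curves. Part (b) shows that the peak of a Brownian log-volatility is estimable at the pointwise rate, with no logarithmic loss.

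**Corollary 3.9.** *Let $J$ be an interval on which $\operatorname{Var}(Y_s)$ is bounded away from zero. Let $g$ be Borel on $(0,\infty)$ with $|g(x)|\le C(x^r+x^{-r})$ for some $r$, and let $\Phi=\int_Jg(c_s)\,ds$. Then $R_n(\Phi)=O(1/n)$ if and only if $g$ agrees almost everywhere with a locally absolutely continuous function and*
$$\mathbb E\int_Jg'(c_s)^2c_s^2\,ds<\infty.$$
*In that case the efficient variance is $2\int_Jg'(c_s)^2c_s^2\,ds$.*

## 4. Proofs

The constant $C$ depends only on the model, unless stated otherwise, and may change from line to line. We write $O_*(\varepsilon)$ for variables whose $L^p(\mathbb P)$ norm is at most $C_p\varepsilon$ for every $p<\infty$, uniformly in all indices. A sequence is *negligible* if it is $O(n^{-q})$ for every $q$. We set
$$t_i=i/n,\qquad I_i=(t_{i-1},t_i],\qquad\Delta_iX=X_{t_i}-X_{t_{i-1}},\qquad\xi_i=\sqrt n\,\Delta_iW.$$

### 4.1. Estimates

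(1) The Sobolev embedding and scaling give the first inequality below. The second follows from it and from (A-$H$)(ii):
$$\operatorname{osc}_J\varphi\le C|J|^H[\varphi]_J,\qquad\|K(t,\cdot)-K(s,\cdot)\|\le C|t-s|^H.\tag{4.1}$$
Hence $Y$ has a continuous version, and $\sup_t(\sigma_t+\sigma_t^{-1})=O_*(1)$ by Fernique's theorem. The increments of $Y$, $\sigma$ and $\lambda$ over $[s,t]$ are $O_*(|t-s|^H)$.

(2) Let $k=\lfloor n^{H/4}\rfloor$. Divide $(0,1]$ into consecutive blocks $J_j$, each consisting of $k_j\in[k,2k]$ intervals $I_i$. We write $i\in j$ when $I_i\subset J_j$, and $u_j$ for the left endpoint of $J_j$. Note that $|J_j|^H\le Ck^{-3}$.

A direction for the pair $(B,B^\perp)$ is an element $h=(h^1,h^2)$ of $\mathcal H=L^2\times L^2$. We identify $h\in L^2$ with $(h,0)$. With $\varphi=Kh^1$, set
$$\|h\|_*^2=\|h\|^2+n\|\varphi\|^2,\qquad|h|_j^2=\|h\|_{J_j}^2+n\|\varphi\|_{J_j}^2+[\varphi]_{J_j}^2.$$
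The map $J\mapsto[\varphi]_J^2$ is superadditive. Together with (4.1), this gives
$$\sum_j|h|_j^2\le C\|h\|_*^2,\qquad k\sup_{J_j}\varphi^2\le C|h|_j^2,\qquad n\|\varphi\|_{J_j}^2\le2k_j\varphi(u_j)^2+Ck^{-5}|h|_j^2.\tag{4.2}$$

Let $\mathcal H_j$ be the Hilbert space of pairs $(h,\varphi)$ on $J_j$, normed by the formula for $|h|_j$, in which $h$ and $\varphi$ are unrelated variables. For $s\in \overline{J_j}$, the linear form $\epsilon_s(h,\varphi)=\varphi(s)-\varphi(u_j)$ satisfies
$$\|\epsilon_s\|_{\mathcal H_j^*}\le Ck^{-3}.\tag{4.3}$$

(3) Put $M_n(\Phi)=\sum_\alpha\big(1\wedge\frac{\theta(\alpha)}n\big)\Phi_\alpha^2$. By (2.2), $M_n\le N_n\le2M_n$.

**Lemma 4.1.** *(a) Let $\varrho$ be a seminorm on square-integrable functionals with $\varrho\le\|\cdot\|_2$. Suppose that $\varrho(\Psi)^2\le C'\mathcal E(\Psi)/n$ for all polynomials $\Psi$ in the $\gamma_l$. Then $\varrho^2\le2(1\vee C')M_n$.*

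*(b) Every functional $\Psi\in\mathbb D^{1,2}$ satisfies*
$$M_n(\Psi)\le2\,\mathbb E\sup_{h\in L^2,\,h\ne0}\frac{(D_h\Psi)^2}{\|h\|_*^2}.$$

*Proof.* (a) Given $\Phi$, let $\Psi$ be the part of its expansion with $\theta(\alpha)\le n$. This is a polynomial, and $\varrho(\Phi)\le\varrho(\Psi)+\|\Phi-\Psi\|_2$.

(b) We have $\|h\|_*^2=\sum_l(1+n/\theta_l)\langle h,f_l\rangle^2$. The expected supremum therefore equals
$$\sum_l\frac{\theta_l}{\theta_l+n}\,\mathbb E(D_{f_l}\Psi)^2=\sum_\alpha\Psi_\alpha^2\sum_l\frac{\alpha_l\theta_l}{\theta_l+n}.$$
The inner sum is at least $\frac12\big(1\wedge\frac{\theta(\alpha)}n\big)$. ∎

(4) The path of $X$ determines $\sigma$, hence $Y$, $B$, $W$ and $B^\perp$. Bounded continuous functions of $X$ are therefore dense in $L^p(\mathbb P)$ for $1\le p<\infty$. The linear interpolation of the observations converges uniformly to $X$. It follows that
$$\mathbb E(\zeta\mid\mathcal G_n)\to\zeta\ \text{ in }L^p(\mathbb P),\qquad\text{for all }\zeta\in L^p(\mathbb P).\tag{4.4}$$

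### 4.2. Proof of Theorem 3.1: the upper bound

It is enough to prove that, for every $q\ge1$, all $n\ge n_0(q)$ and all functionals with $|\Phi|\le1$,
$$R_n(\Phi)\le CM_n(\Phi)+n^{-q},\qquad M_n(\Phi)\le CR_n(\Phi)+n^{-q},\tag{4.5}$$
with $C$ independent of $q$. Indeed, $R_n^{1/2}$ and $M_n^{1/2}$ are seminorms bounded by $\|\cdot\|_2$. Truncating $\Phi\in L^p(\mathbb P)$ at the level $n^a\|\Phi\|_p$ changes it by at most $n^{-a(p-2)/2}\|\Phi\|_p$ in $L^2(\mathbb P)$. One then takes $a=q/(p-2)$ and applies (4.5) with exponent $q+2a$. Small values of $n$ are absorbed in $C_{p,q}$.

This subsection proves the first inequality in (4.5). For $i\in j$, write
$$\sqrt n\,\Delta_iX=\sigma_{u_j}(\xi_i+r_i),\qquad r_i=\sqrt n\int_{I_i}\Big(\frac{\sigma_s}{\sigma_{u_j}}-1\Big)dW_s.$$
We first replace $r_i$ by a smooth variable whose derivatives are small everywhere.

**Lemma 4.2.** *For every $q$ and all $n\ge n_0(q)$, there are variables $\tilde r_i$, each a $C^\infty$ function of finitely many Wiener integrals of $(B,B^\perp)$, such that*
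$$\mathbb P\big(\max_i|r_i-\tilde r_i|>n^{-q}\big)\le n^{-q}.$$
*Moreover, at every point, for $i\in j$, $h\in\mathcal H$ and $d=0,1,2$,*
$$|D_h^d\tilde r_i|\le k^{-1}|h|_j^d.\tag{4.6}$$

*Proof.* Constants in this proof may depend on $q$. Fix $i\in j$. The functions $b_l=e^{-\psi}(e^\psi)^{(l)}/l!$ are bounded, and so are all their derivatives. Divide $I_i$ into equal intervals $(s_\nu,s_{\nu+1}]$, and put
$$x_\nu=Y_{s_\nu}-Y_{u_j},\qquad w_\nu=W_{s_{\nu+1}}-W_{s_\nu},\qquad P_l=\sqrt n\sum_\nu x_\nu^lw_\nu.$$
Taylor's formula gives
$$\frac{\sigma_s}{\sigma_{u_j}}-1=\sum_{l=1}^Lb_l(Y_{u_j})(Y_s-Y_{u_j})^l+O_*(k^{-3(L+1)}).$$
Choose $L=L(q)$ large, and then, for each $n$, a sufficiently fine subdivision. For large $n$,
$$\Big\|r_i-\sum_{l=1}^Lb_l(Y_{u_j})P_l\Big\|_2\le n^{-2q-1}.\tag{4.7}$$

Fix $l\le L$ and write $P=P_l$. Consider the forms
$$\iota_\nu(h,\varphi)=\int_{s_\nu}^{s_{\nu+1}}(\rho h^1+\bar\rho h^2)\,ds.$$
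They are orthogonal in $\mathcal H_j^*$, and $\sum_\nu\|\iota_\nu\|^2=1/n$. Define tensors $\mathbf D^dP\in(\mathcal H_j^*)^{\otimes d}$ by the chain rule, starting from $\mathbf Dx_\nu=\epsilon_{s_\nu}$ and $\mathbf Dw_\nu=\iota_\nu$. Then $D_h\mathbf D^dP$ is the contraction of $\mathbf D^{d+1}P$ with $(h,Kh^1)$, and $\mathbf D^{l+2}P=0$.

Up to permutations of the factors, $\mathbf D^dP$ is a sum of a bounded number of terms of the forms
$$\sqrt n\sum_\nu x_\nu^{l-d}w_\nu\,\epsilon_{s_\nu}^{\otimes d}\qquad\text{and}\qquad\sqrt n\sum_\nu x_\nu^{l-d+1}\,\epsilon_{s_\nu}^{\otimes(d-1)}\otimes\iota_\nu.$$
The first is a sum of Hilbert-valued martingale differences, and the second is an orthogonal sum. We have $x_\nu=O_*(k^{-3})$. By (4.3) and Burkholder's inequality, both terms have Hilbert–Schmidt norm $O_*(k^{-3l})$, uniformly in the subdivision. Consequently
$$\Theta:=\sum_{d=0}^{l+1}\|\mathbf D^dP\|^2=O_*(k^{-6}).$$
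Since $\mathbf D^{l+2}P=0$, the Cauchy–Schwarz inequality gives, at every point,
$$|D_h\Theta|\le2\Theta|h|_j,\qquad|D_h^2\Theta|\le4\Theta|h|_j^2.$$

Let $\chi$ be a smooth function equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Set $\tilde P_l=P\chi(k^4\Theta)$. Then $|D_h^d\tilde P_l|\le Ck^{-2}|h|_j^d$ for $d\le2$, and $\mathbb P(\tilde P_l\ne P_l)$ is negligible.

Finally take $\tilde r_i=\sum_{l=1}^Lb_l(Y_{u_j})\tilde P_l$. Since $|D_hY_{u_j}|\le C|h|_j$, the bound (4.6) holds for large $n$. The probability bound follows from (4.7), Chebyshev's inequality and a union bound. ∎

Apply the lemma with $q+1$ in place of $q$. Set
$$y_j=Y_{u_j},\qquad Q_j=\frac1{k_j}\sum_{i\in j}(\xi_i+r_i)^2,\qquad\tilde Q_j=\frac1{k_j}\sum_{i\in j}(\xi_i+\tilde r_i)^2.$$
The spot volatility estimator on the $j$th block is
$$\hat c_j=\frac n{k_j}\sum_{i\in j}(\Delta_iX)^2=e^{2\psi(y_j)}Q_j.$$

Let $\eta=k^{-1/4}$, and take $n$ so large that $\eta\le\frac14$. Define
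$$G(y,x)=\chi\Big(\frac{x-1}\eta\Big)\Big(\psi^{-1}\big(\psi(y)+\tfrac12\log x\big)-y\Big),\qquad\zeta_j=G(y_j,\tilde Q_j),$$
with $G=0$ when $|x-1|\ge2\eta$. The second factor vanishes at $x=1$ and has bounded derivatives on $\mathbb R\times[\frac12,\frac32]$. Therefore
$$|G|+|G_y|+|G_{yy}|\le C_0\eta,\qquad|G_x|+|G_{xy}|\le C,\qquad|G_{xx}|\le C/\eta.\tag{4.8}$$

Let $\varepsilon_j$ be independent standard normal variables, independent of $\mathcal F$. For a constant $\tau\ge1$ to be chosen, put
$$S_j=\psi^{-1}\big(\tfrac12\log\hat c_j\big)+\tau k_j^{-1/2}\varepsilon_j,\qquad\tilde S_j=y_j+\zeta_j+\tau k_j^{-1/2}\varepsilon_j.$$
The vector $S$ is a randomized statistic, and $\tilde S$ is a smooth substitute for it. The event
$$\mathcal C=\big\{|\tilde S_j-y_j|\le(C_0+1)\eta\text{ for all }j\big\}$$
has a complement of negligible probability. The main step is the following Poincaré inequality.

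**Lemma 4.3.** *There is a constant $\tau$, independent of $q$, such that for $n\ge n_0(q)$ and every polynomial $\Psi$ in the $\gamma_l$,*
$$\varrho(\Psi)^2:=\inf_T\mathbb E\big((\Psi-T(\tilde S))^21_{\mathcal C}\big)\le\frac{8\tau^2}n\,\mathcal E(\Psi).$$

*Proof.* Let $\mathcal H_0\subset\mathcal H$ be a finite-dimensional subspace containing the integrands of all Wiener integrals that occur in $\Psi$, the $y_j$, the $\xi_i$ and the $\tilde r_i$. These variables are smooth functions of a standard Gaussian vector $\omega\in\mathcal H_0$.

Condition on $\tilde S=s$ and on $\mathcal C$. Then $\omega$ has a density proportional to $e^{-\Upsilon}$, where
$$\Upsilon(\omega)=\frac12\|\omega\|^2+\frac1{2\tau^2}\sum_jk_j(s_j-y_j-\zeta_j)^2,$$
on the set where $|s_j-y_j|\le(C_0+1)\eta$ for all $j$. This set is convex, because each $y_j$ is affine in $\omega$. For $h\in\mathcal H_0$ and $\varphi=Kh^1$,
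$$D_h^2\Upsilon=\|h\|^2+\frac1{\tau^2}\sum_jk_j\Big(\big(\varphi(u_j)+D_h\zeta_j\big)^2-(s_j-y_j-\zeta_j)D_h^2\zeta_j\Big).\tag{4.9}$$

Fix $j$. Let $z=(\xi_i+\tilde r_i)_{i\in j}$ and $\bar h_j=\|h\|_{J_j}+\eta|h|_j$. We have $\sum_{i\in j}(D_h\xi_i)^2\le\|h\|_{J_j}^2$. By (4.6), the Euclidean norms of the derivatives of $z$ satisfy
$$|D_hz|\le C\bar h_j,\qquad|D_h^2z|\le Ck^{-1/2}|h|_j^2.$$
The derivatives of $\zeta_j$ vanish unless $|\tilde Q_j-1|\le2\eta$. In that case $|z|\le C\sqrt k$, so
$$|D_h\tilde Q_j|\le Ck^{-1/2}\bar h_j,\qquad|D_h^2\tilde Q_j|\le Ck^{-1}|h|_j^2.$$
Also $|D_hy_j|\le Ck^{-1/2}|h|_j$ by (4.2). The chain rule and (4.8) now give
$$k(D_h\zeta_j)^2\le C\bar h_j^2,\qquad k|D_h^2\zeta_j|\le C\big(|h|_j^2+\bar h_j^2/\eta\big).$$

On the convex set, $|s_j-y_j-\zeta_j|\le C\eta$. Use $(a+b)^2\ge a^2/2-b^2$ and the last part of (4.2). The $j$th term of the sum in (4.9) is then at least
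$$\frac n4\|\varphi\|_{J_j}^2-C_1\|h\|_{J_j}^2-C_1\eta|h|_j^2,$$
where $C_1\ge1$ depends neither on $\tau$ nor on $q$. Choose $\tau^2=2C_1$ and sum over $j$. For large $n$,
$$D_h^2\Upsilon\ge\frac12\|h\|^2+\frac n{4\tau^2}\|\varphi\|^2-C\eta\|h\|_*^2\ge\frac{\|h\|_*^2}{8\tau^2}.\tag{4.10}$$

We use the Brascamp–Lieb inequality in the following form [6, 3]. If a probability $\pi$ has density proportional to $e^{-\Upsilon}$ on a convex set where the Hessian of $\Upsilon$ is positive definite, then
$$\operatorname{Var}_\pi(\Psi)\le\int\sup_{h\ne0}\frac{(D_h\Psi)^2}{D_h^2\Upsilon}\,d\pi.$$
By (2.3) and (4.10), the integrand is at most $8\tau^2\|\nabla\Psi\|^2/n$. Integrating over $s$ proves the lemma. ∎

The same formula defines $\varrho$ on all square-integrable functionals, and it is a seminorm bounded by $\|\cdot\|_2$. Lemma 4.1(a) gives $\varrho(\Phi)^2\le CM_n(\Phi)$.

It remains to pass from $\tilde S$ to $S$. Outside an event of probability $O(n^{-q-1})$, we have
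$$\max_i|r_i-\tilde r_i|\le n^{-q-1},\qquad\max_j\Big|\frac1{k_j}\sum_{i\in j}\xi_i^2-1\Big|\le\frac\eta2.$$
For large $n$, these bounds force $Q_j$ and $\tilde Q_j$ to lie within $\eta$ of 1, and they give $|S_j-\tilde S_j|\le Cn^{-q-1}$. Given $\mathcal F$, the vectors $S$ and $\tilde S$ are Gaussian with independent components of variances $\tau^2/k_j$. Since $\sum_jk_j=n$, the total variation distance between the laws of $(Y,S)$ and $(Y,\tilde S)$ is $O(n^{-q-1/2})$.

If $|\Phi|\le1$, the infimum defining $\varrho(\Phi)$ is attained by a function with $|T|\le1$. For this function and large $n$,
$$\mathbb E(\Phi-T(S))^2\le CM_n(\Phi)+n^{-q}.$$
Averaging $T(S)$ over the $\varepsilon_j$ gives an estimator whose risk is no larger. This proves the first inequality in (4.5).

### 4.3. Proof of Theorem 3.1: the lower bound

From now on, derivatives are taken with respect to $B$ only. Put $\kappa=\rho/\bar\rho$ and
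$$\mu_i=\rho\int_{I_i}\sigma\,dB,\qquad v_i^2=\int_{I_i}\sigma^2ds,\qquad Z_i=\frac1{v_i}\int_{I_i}\sigma\,dB^\perp.$$
Then $\Delta_iX=\mu_i+\bar\rho v_iZ_i$, where $Z_i$ is standard normal and independent of $\sigma(B)\vee\mathcal F_{t_{i-1}}$. The variables $\mu_i$ and $\log v_i$ have Malliavin derivatives with moments of all orders. For $h\in L^2$ and $\varphi=Kh$,
$$D_h\mu_i=\rho\int_{I_i}\sigma h\,ds+\rho\int_{I_i}\sigma\lambda\varphi\,dB,\qquad D_h\log v_i=\frac1{v_i^2}\int_{I_i}\sigma^2\lambda\varphi\,ds.\tag{4.11}$$
The conditional score of the $i$th increment is
$$\ell_i(h)=\frac{D_h\mu_i}{\bar\rho v_i}Z_i+(D_h\log v_i)(Z_i^2-1).$$

Let $T$ be an estimator with $|T|\le1$. Then $\Psi=\mathbb E(T\mid B)$ is the integral of $T$ against a Gaussian density. It is a smooth function of the variables $(\mu_i,\log v_i)$, with first derivatives bounded by $C(1+\max_iv_i^{-1})$. The chain rule gives $\Psi\in\mathbb D^{1,2}$ and
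$$D_h\Psi=\mathbb E\Big(T\sum_i\ell_i(h)\Bigm|B\Big).\tag{4.12}$$
Given $B$, the scores are independent and centered. Hence, almost surely for all $h$,
$$(D_h\Psi)^2\le\operatorname{Var}(T\mid B)\,\mathcal I(h),\qquad\mathcal I(h)=\sum_i\Big(\frac{(D_h\mu_i)^2}{\bar\rho^2v_i^2}+2(D_h\log v_i)^2\Big).\tag{4.13}$$

We need a bound on $\mathcal I(h)$ that is uniform in $h$. For $i\in j$, set
$$A_i=\frac1{v_i}\int_{I_i}\sigma\lambda\,dB,\qquad A_i'=\frac1{v_i}\Big\|\int_{I_i}\sigma_s\lambda_s\epsilon_s\,dB_s\Big\|_{\mathcal H_j^*}.$$
Writing $\varphi(s)=\varphi(u_j)+\epsilon_s(h,\varphi)$ in (4.11), we obtain
$$\frac{|D_h\mu_i|}{v_i}\le\|h\|_{I_i}+|\varphi(u_j)A_i|+A_i'|h|_j,\qquad|D_h\log v_i|\le C\sup_{J_j}|\varphi|.$$
By (4.2), $\mathcal I(h)\le\Gamma\|h\|_*^2$ for all $h$, where
$$\Gamma=C\max_j\Big(1+\frac1k\sum_{i\in j}A_i^2+\sum_{i\in j}A_i'^2\Big).$$

The Burkholder–Davis–Gundy inequality and (4.3) give $A_i'=O_*(k^{-3})$ and
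$$A_i=\lambda_{t_{i-1}}\sqrt n\,\Delta_iB+O_*(n^{-H}).$$
Since $\lambda$ is bounded, chi-square tail bounds show that $\mathbb P(\Gamma>C_2)$ is negligible for some constant $C_2$. Also $\Gamma=O_*(n)$, so $\mathbb E(\Gamma1_{\{\Gamma>C_2\}})$ is negligible. Lemma 4.1(b) and (4.13) yield
$$M_n(\Psi)\le2C_2\,\mathbb E\operatorname{Var}(T\mid B)+2\,\mathbb E\big(\Gamma1_{\{\Gamma>C_2\}}\big).$$

Take $T=\mathbb E(\Phi\mid\mathcal G_n)$. Then
$$R_n(\Phi)=\mathbb E\operatorname{Var}(T\mid B)+\|\Psi-\Phi\|_2^2,\qquad M_n(\Phi)\le2M_n(\Psi)+2\|\Psi-\Phi\|_2^2.$$
The second inequality in (4.5) follows, and Theorem 3.1 is proved. ∎

### 4.4. Proof of Theorem 3.4

By monotone convergence, $nM_n(\Phi)$ increases to $\mathcal E(\Phi)$. Theorem 3.1 therefore gives (a). With the notation $E_n(\Phi)=\sqrt n\big(\mathbb E(\Phi\mid\mathcal G_n)-\Phi\big)$, it also gives
$$\limsup_n\|E_n(\Phi)\|_2^2\le C\mathcal E(\Phi)\qquad\text{for }\Phi\in\mathbb W\cap L^p(\mathbb P).\tag{4.14}$$
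We shall show that $E_n(\Phi)$ is asymptotically a score of the conditional law of $B$ given the data.

For $h\in L^2$, set
$$\Lambda_i(h)=\int_{I_i}h\,dB-\ell_i(h),\qquad\Lambda(h)=\sum_i\Lambda_i(h).$$
An *observable direction* is a finite sum $h=\sum_\nu x_\nu h_\nu$, where the $h_\nu\in L^2$ are deterministic and the $x_\nu$ are $\mathcal G_n$-measurable with moments of all orders. We extend $\Lambda_i$, $\Lambda$ and $D$ to these directions by linearity. For instance, $\Lambda(h)=\sum_\nu x_\nu\Lambda(h_\nu)$.

**Lemma 4.4.** *For every functional $\Theta\in\mathbb D^{1,2}$ and every observable direction $h$,*
$$\mathbb E(\Theta\Lambda(h)\mid\mathcal G_n)=\mathbb E(D_h\Theta\mid\mathcal G_n).\tag{4.15}$$
*Moreover, $\mathbb E\big(\Delta_iX\,\Lambda_i(1_{I_i})\mid\mathcal F_{t_{i-1}}\big)=0$.*

*Proof.* Let $h$ be deterministic and $T$ a bounded estimator. Gaussian integration by parts, applied to $\Theta\,\mathbb E(T\mid B)$, and (4.12) give
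$$\mathbb E\Big(T\Theta\int h\,dB\Big)=\mathbb E(TD_h\Theta)+\mathbb E\Big(T\Theta\sum_i\ell_i(h)\Big).$$
This is (4.15) for deterministic $h$. Observable coefficients can be taken out of the conditional expectations.

For the second claim, take $h=1_{I_i}$, let $T$ be a bounded function of $\Delta_iX$, and let $\Theta$ be a smooth functional of $(B_s)_{s\le t_{i-1}}$. Then $D_h\Theta=0$, and the scores other than $\ell_i$ contribute zero. Thus $\mathbb E(T\Theta\Lambda_i(1_{I_i}))=0$, and by truncation this holds for $T=\Delta_iX$. Finally, $(B^\perp_s)_{s\le t_{i-1}}$ is independent of $(B,\Delta_iX,\Lambda_i(1_{I_i}))$, so it may be added to the conditioning. ∎

The Brownian motion $W'=\bar\rho B-\rho B^\perp$ is independent of $W$. Let $\xi_i'=\sqrt n\,\Delta_iW'$. Let $\mathcal P$ be the space of progressive processes in $L^2(\Omega\times[0,1])$. For $a\in\mathcal P$, put $a^n_1=0$ and $a^n_i=n\int_{I_{i-1}}a_s\,ds$ for $i\ge2$. Define
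$$L_n(a,b)=\frac1{\sqrt n}\sum_i\big(a^n_i(\xi_i^2-1)+b^n_i\xi_i\xi_i'\big),\qquad a,b\in\mathcal P.$$
We have $\mathbb EL_n(a,b)^2\le2\mathbb E\|a\|^2+\mathbb E\|b\|^2$. For bounded $a$ and $b$, the fourth moments of $L_n(a,b)$ are bounded. By approximation, the sequence $L_n(a,b)^2$ is uniformly integrable for all $a,b\in\mathcal P$.

**Lemma 4.5.** *For all $a,b\in\mathcal P$, there are observable directions $h_n$ such that*
$$\Lambda(h_n)-L_n(a,b)\to0\ \text{ in }L^2(\mathbb P),\qquad\sqrt n\,\lambda Kh_n\to-a\ \text{ in }L^2(\Omega\times[0,1]).$$

*Proof.* Let $\mathcal A$ be the set of pairs $(a,b)$ with this property. It is a linear space, and it is closed by a diagonal argument.

*Step 1: multiplication by the past.* Suppose that $(a,b)\in\mathcal A$ vanishes on $[0,t]$ and that $\zeta$ is bounded and $\mathcal F_t$-measurable. Then $(\zeta a,\zeta b)\in\mathcal A$. Indeed, the directions $\mathbb E(\zeta\mid\mathcal G_n)h_n$ work, by (4.4) and uniform integrability.

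*Step 2: deterministic directions.* By (4.11),
$$\ell_i(h)=\frac{\kappa Z_i}{v_i}\int_{I_i}\sigma h\,ds+\bar\ell_i(Kh),$$
where
$$\bar\ell_i(\varphi)=\frac{\kappa Z_i}{v_i}\int_{I_i}\sigma\lambda\varphi\,dB+\frac{Z_i^2-1}{v_i^2}\int_{I_i}\sigma^2\lambda\varphi\,ds.$$
Put $\beta_i=\sqrt n\,\Delta_iB$ and $\beta_i^\perp=\sqrt n\,\Delta_iB^\perp$. Then $Z_i=\beta_i^\perp+O_*(n^{-H})$, and
$$\kappa\beta_i\beta_i^\perp+(\beta_i^\perp)^2=\xi_i^2-\kappa\xi_i\xi_i',\qquad\beta_i-\kappa\beta_i^\perp=\xi_i'/\bar\rho.$$

Suppose that on $[t_{i-1},t_i]$ the process $\varphi$ is $\mathcal F_{t_{i-1}}$-measurable, with $\varphi_{t_{i-1}}=O_*(1)$ and $\varphi_s-\varphi_{t_{i-1}}=O_*(n^{-H})$. Then $\bar\ell_i(\varphi)$ is a martingale difference for $(\mathcal F_{t_i})$. Freezing the integrands at $t_{i-1}$ gives
$$\bar\ell_i(\varphi)=(\lambda\varphi)_{t_{i-1}}\big(\xi_i^2-1-\kappa\xi_i\xi_i'\big)+O_*(n^{-H}).\tag{4.16}$$

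Take $h_n=h/\sqrt n$, with $h$ deterministic, and let $\varphi=Kh$. Then $\Lambda(h_n)+n^{-1/2}\sum_i\bar\ell_i(\varphi)$ has $L^2(\mathbb P)$ norm at most $C\|h\|/\sqrt n$. The errors in (4.16) are martingale differences, so $(-\lambda\varphi,\kappa\lambda\varphi)\in\mathcal A$.

The range of $K$ is dense, so this holds for every $\varphi\in L^2$, in particular for indicators of intervals. By Step 1 and the density of simple processes, it holds for every $\varphi\in\mathcal P$. Since $\lambda$ is bounded above and away from zero,
$$(a,-\kappa a)\in\mathcal A\qquad\text{for all }a\in\mathcal P.\tag{4.17}$$

*Step 3: directions built from the returns.* Let $w=1_{(t,t']}$, and take
$$h_n=\sum_iw(t_{i-1})\sqrt n\,\Delta_iX\,1_{I_i}.$$
Let $\Pi_n$ be the orthogonal projection of $L^2$ onto the functions that are constant on each $I_i$. Let $w^n=w(t_{i-1})$ on $I_i$. Then
$$\Xi^n_s:=\sqrt n\,Kh_n(s)=\int_0^1w^n\,\Pi_nK(s,\cdot)\,dX.$$
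By (4.1), the family $\{K(s,\cdot):s\in[0,1]\}$ is compact in $L^2$. Hence $\Xi^n_s$ converges in every $L^p(\mathbb P)$, uniformly in $s$, to the adapted process $\Xi_s=\int_0^sw(u)K(s,u)\,dX_u$.

For $s\in I_i$, the contribution to $\Xi^n_s$ of the increments before the $i$th is $\mathcal F_{t_{i-1}}$-measurable. By (4.1), it equals $\Xi^n_{t_{i-1}}+O_*(n^{-H})$. The $i$th increment contributes $w(t_{i-1})\sqrt n\,\Delta_iX$ times the deterministic function $\sqrt n\,K1_{I_i}$, which is $O(n^{-H})$ on $I_i$, again by (4.1). Later increments contribute nothing. Thus (4.16) gives
$$\sqrt n\,\Lambda_i(h_n)=\frac{(w\sigma)_{t_{i-1}}}{\bar\rho}\,\xi_i\xi_i'-(\lambda\Xi^n)_{t_{i-1}}\big(\xi_i^2-1-\kappa\xi_i\xi_i'\big)+O_*(n^{-H}).$$

The left side is exactly a martingale difference. For the earlier increments this was noted in Step 2, and for the $i$th increment it is the second claim of Lemma 4.4. The errors are therefore orthogonal, and
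$$(-\lambda\Xi,\ \kappa\lambda\Xi+w\sigma/\bar\rho)\in\mathcal A.$$
Together with (4.17), this shows that $(0,w\sigma)\in\mathcal A$. By Step 1, $(0,\sigma b)\in\mathcal A$ for all bounded simple $b$. The processes $\sigma b$ are dense in $\mathcal P$, because $\sigma>0$. Hence $\{0\}\times\mathcal P\subset\mathcal A$, and (4.17) completes the proof. ∎

Let $\mathcal S$ be the class of functionals
$$\Phi=F\Big(\int_0^1\varphi_1c\,ds,\dots,\int_0^1\varphi_dc\,ds\Big),\tag{4.18}$$
where the $\varphi_l$ are step functions and $F$ is smooth and bounded, with bounded derivatives. By (2.3), $\mathcal S\subset\mathbb W$ and $\nabla\Phi=2\lambda c\sum_l\varphi_l\,\partial_lF$.

**Lemma 4.6.** *The class $\mathcal S$ is dense in $\mathbb W$ for the norm $(\|\cdot\|_2^2+\mathcal E)^{1/2}$.*

*Proof.* Polynomials are dense, so it suffices to approximate $f(\gamma_1,\dots,\gamma_d)$, where $f$ is smooth with compact support. Let
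$$Y^N=\psi^{-1}\big(\tfrac12\log\Pi_Nc\big),\qquad\gamma_l^N=\theta_l^{1/2}\langle Y^N-m,e_l\rangle.$$
Then $Y^N\to Y$ uniformly, and
$$\nabla\gamma_l^N=\theta_l^{1/2}(\Pi_Ne_l)\,\frac{\lambda c}{\psi'(Y^N)\,\Pi_Nc}.$$
The fraction tends to 1 uniformly and is bounded by $C\sup c/\inf c$. By dominated convergence, $f(\gamma_1^N,\dots,\gamma_d^N)\to f(\gamma_1,\dots,\gamma_d)$ in $\mathbb W$.

For fixed $N$, the approximating variable is a bounded smooth function of the $N$ values $x_1,\dots,x_N>0$ of $\Pi_Nc$. Its product with $\prod_\nu\chi(r^{-1}\log x_\nu)$ belongs to $\mathcal S$. This product converges to it in $\mathbb W$ as $r\to\infty$, because each $\log x_\nu$ belongs to $\mathbb W$. ∎

*Proof of (b).* We claim that for every $\Phi\in\mathbb W\cap L^p(\mathbb P)$ there are observable directions with
$$\Lambda(h_n)-E_n(\Phi)\to0\ \text{ in }L^2(\mathbb P),\qquad\sqrt n\,Kh_n\to-\frac{\nabla\Phi}{2\lambda^2}\ \text{ in }L^2(\Omega\times[0,1]).\tag{4.19}$$
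By (4.14), Lemma 4.6 and a diagonal argument, it is enough to consider $\Phi$ as in (4.18).

Define $T_n^0$ by replacing each $\int\varphi_lc\,ds$ in (4.18) with $\sum_i\varphi_l(t_{i-1})(\Delta_iX)^2$. The martingale differences $n((\Delta_iX)^2-v_i^2)$ equal $c_{t_{i-1}}(\xi_i^2-1)+O_*(n^{-H})$. Burkholder's inequality and Taylor's formula give
$$\sqrt n(T_n^0-\Phi)-\sum_l\partial_lF\;L_n(\varphi_lc,0)\to0\quad\text{in }L^2(\mathbb P),$$
where $\partial_lF$ is evaluated at the true integrals.

Let $h_{n,l}$ be the directions that Lemma 4.5 associates with $(\varphi_lc,0)$, and put
$$h_n=\sum_l\mathbb E(\partial_lF\mid\mathcal G_n)\,h_{n,l}.$$
By (4.4) and uniform integrability, the second convergence in (4.19) holds, and $\Lambda(h_n)-\sqrt n(T_n^0-\Phi)\to0$ in $L^2(\mathbb P)$. By (4.15) with $\Theta=1$, we have $\mathbb E(\Lambda(h_n)\mid\mathcal G_n)=0$. Conditioning on $\mathcal G_n$ therefore shows that $\sqrt n(T_n^0-T_n)\to0$ in $L^2(\mathbb P)$. This proves (4.19).

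Now let $\Phi\in\mathbb W\cap L^p(\mathbb P)$, and write $E_n=E_n(\Phi)$ and $V=V(\Phi)$. By (2.3) and (4.19), $\sqrt n\,D_{h_n}\Phi\to-V$ in $L^1(\mathbb P)$. Taking $\Theta=1$ and $\Theta=\Phi$ in (4.15), we get
$$nR_n(\Phi)=\mathbb E\big(E_n\Lambda(h_n)\big)+o(1)=-\sqrt n\,\mathbb E(D_{h_n}\Phi)+o(1)\longrightarrow\mathbb EV.$$

Next take $\Theta=e^{-iu\sqrt n\Phi}$ in (4.15), and multiply by $e^{iu\sqrt nT_n}$. This gives
$$\mathbb E\big(e^{iuE_n}\Lambda(h_n)\mid\mathcal G_n\big)=-iu\,\mathbb E\big(e^{iuE_n}\sqrt n\,D_{h_n}\Phi\mid\mathcal G_n\big).$$
Let $\phi_n$ be the conditional characteristic function of $E_n$ given $\mathcal G_n$, and let $V_n=\mathbb E(V\mid\mathcal G_n)$. By (4.4) and (4.19),
$$\phi_n'(u)=-uV_n\phi_n(u)+\mathrm{err}_n(u),\qquad\sup_u\frac{\mathbb E|\mathrm{err}_n(u)|}{1+|u|}\to0.$$
Solving this equation gives
$$\phi_n(u)-e^{-u^2V_n/2}=\int_0^ue^{-(u^2-x^2)V_n/2}\,\mathrm{err}_n(x)\,dx.$$
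The right side tends to zero in $L^1(\mathbb P)$, which proves (3.3).

By (3.3) and (4.4), for any integrable $\zeta$ and any real $\mathcal G_n$-measurable variables $Z_n'$,
$$\mathbb E\big(\zeta e^{iu(E_n+Z_n')}\big)-\mathbb E\big(\zeta e^{-u^2V/2}e^{iuZ'_n}\big)\to0.\tag{4.20}$$
The choice $Z'_n=0$ gives the stable convergence.

*Proof of (c).* The variables $Z_n'=\sqrt n(T_n'-T_n)$ are $\mathcal G_n$-measurable and tight. Along a subsequence, they converge stably in law to some $Z'$. Then (4.20) identifies the stable limit of $E_n+Z_n'$ with $\sqrt V\mathcal Z+Z'$. ∎

### 4.5. Proof of Theorem 3.5

First suppose that $\mathbb P'=\mathbb P$ and that $A$ is the whole space. Let $Y^*$ be a conditionally independent copy of $Y$ given $\mathcal G_n$. Put
$$d_n=\Phi(Y^*)-\Phi(Y),\qquad d_n'=\Phi(U_{1/n})-\Phi(U_0).$$
For any estimator $T_n$, the variable $d_n$ is the difference of two variables distributed as $\Phi-T_n$. Conversely, if $T_n$ is a conditional median of $\Phi$, then $\mathbb P(|\Phi-T_n|>x)\le2\mathbb P(|d_n|>x)$. Thus (i) is equivalent to the tightness of $d_n/\delta_n$.

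For every real $x$,
$$R_n(\cos x\Phi)+R_n(\sin x\Phi)=\mathbb E(1-\cos xd_n),$$
$$N_n(\cos x\Phi)+N_n(\sin x\Phi)=2\,\mathbb E(1-\cos xd'_n).$$
Let $\varepsilon_n\to0$, and apply Theorem 3.1 with $x=u\varepsilon_n/\delta_n$, for each real $u$. It follows that $\varepsilon_nd_n/\delta_n\to0$ in probability if and only if $\varepsilon_nd'_n/\delta_n\to0$ in probability. A sequence is tight exactly when its product with every null sequence tends to zero in probability. Hence (i) and (ii) are equivalent.

In the general case, $\mathbb P$ and $\mathbb P'$ have the same tight sequences on $A$, so we may work under $\mathbb P$. By (4.4), there are sets $A_n\in\mathcal G_n$ with $\mathbb P(A_n\triangle A)\to0$. Replacing $T_n$ by $T_n1_{A_n}$ shows that (i) is equivalent to its unrestricted version for the functional $\Phi1_A$. The same is true of (ii), because
$$\mathbb P\big(1_A(U_{1/n})\ne1_A(U_0)\big)=N_n(1_A)\to0.$$
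The first part of the proof now applies to $\Phi1_A$.

For the last assertion, multiply $\zeta$ in (4.20) by $1_A\,d\mathbb P'/d\mathbb P$, and argue as in the proofs of (b) and (c). ∎

### 4.6. Proofs of the corollaries

*Proof of Corollary 3.8.* Constants may depend on $\Phi$. Let
$$Y^{(d)}=\mathbb E(Y\mid\gamma_1,\dots,\gamma_d),\qquad\Phi^{(d)}=\Phi(Y^{(d)}).$$
By martingale convergence, $Y^{(d)}\to Y$ uniformly. By Jensen's inequality, the exponential moments of $\|Y^{(d)}\|_\infty$ are bounded in $d$. Hence $\Phi$ has moments of all orders, and $\Phi^{(d)}\to\Phi$ in $L^2(\mathbb P)$.

The variable $\Phi^{(d)}$ is a locally Lipschitz function of $(\gamma_1,\dots,\gamma_d)$. By Rademacher's theorem it belongs to $\mathbb D^{1,2}$, and for $h$ in the span of $f_1,\dots,f_d$,
$$|D_h\Phi^{(d)}|\le Ce^{C\|Y^{(d)}\|_\infty}\|Kh\|_\bullet.$$
Its derivatives in the directions $f_l$ with $l>d$ vanish.

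(a) The last bound gives $\mathcal E(\Phi^{(d)})\le C$. Fatou's lemma, applied to the Hermite coefficients, gives $\mathcal E(\Phi)\le C$.

(b) Apply (4.1) on intervals of length $n^{-1/(2H+1)}$. This gives
$$\|Kh\|_\infty^2\le Cn^{-2H/(2H+1)}\|h\|_*^2.$$
By Lemma 4.1(b), $M_n(\Phi^{(d)})\le Cn^{-2H/(2H+1)}$. Let $d\to\infty$ and use (3.1).

For the lower bound, let $Y=B$ and $d=\lceil\sqrt n\rceil$. Set
$$\varrho(\Psi)^2=\mathbb E\operatorname{Var}(\Psi\mid B_{1/d},B_{2/d},\dots,B_1).$$
The conditional covariance operator of $B$ has norm $(\pi d)^{-2}$ on $L^2$. The Gaussian Poincaré inequality gives $\varrho(\Psi)^2\le\mathcal E(\Psi)/n$ for polynomials. By Lemma 4.1(a), $\varrho^2\le2M_n$.

Ivanovs and Podolskij [12] proved that $\sqrt d\,\big(\max B-\mathbb E(\max B\mid B_{1/d},\dots,B_1)\big)$ has a nondegenerate limit in law. By Fatou's lemma, $\liminf d\,\varrho(\max B)^2>0$. The result follows from (3.2). ∎

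*Proof of Corollary 3.9.* Write $Y_s=m(s)+\varsigma_s\bar Y_s$, where $\varsigma_s^2=\operatorname{Var}(Y_s)$. Let $\tilde g=g\circ e^{2\psi}$, and expand
$$\tilde g(Y_s)=\sum_dg_d(s)\mathsf H_d(\bar Y_s).$$
The component of $\Phi$ in the $d$th Wiener chaos is $\int_Jg_d(s)\mathsf H_d(\bar Y_s)\,ds$. By (2.3), its gradient at $s$ is $1_J(s)\sqrt d\,g_d(s)\mathsf H_{d-1}(\bar Y_s)/\varsigma_s$. Since $\mathcal E$ is additive over the chaoses,
$$\mathcal E(\Phi)=\int_J\varsigma_s^{-2}\sum_dd\,g_d(s)^2\,ds.$$
By the one-dimensional description of the Gaussian Sobolev space, the integrand equals $\mathbb E\,\tilde g'(Y_s)^2\in[0,\infty]$ if $\tilde g$ has a locally absolutely continuous version, and it is infinite otherwise. In the first case $\tilde g'(Y_s)=2\lambda_sc_sg'(c_s)$. When $\mathcal E(\Phi)<\infty$, summing the gradients gives $\nabla_s\Phi=1_J(s)\tilde g'(Y_s)$. Theorem 3.4 now gives the result. ∎
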